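# Which generalized linear models admit optimal model averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the exponential families in which arbitrary estimators, all fitted to the same data, can be averaged optimally under in-sample Kullback–Leibler loss. We assume independent responses from a known one-parameter natural exponential family, with true and fitted natural parameters in a compact interval. The design, the number of covariates and the stability of the estimators are unrestricted. We show that weights whose expected loss is uniformly within $o(n)$ of the infeasible optimum exist for all choices of $S$ candidates if and only if the support of the family satisfies Müntz's condition and $\log S=o(\sqrt n)$. The weights are then asymptotically optimal once the expected optimal loss is of larger order than $n^{5/6}(\log S)^{1/3}$. The condition holds for Poisson regression and fails for logistic regression. Among count families with factorial-type tails, in a range that we specify, the Poisson is the only one whose worst-case regret is smaller than $n$ by a power of $n$. The main weights are obtained nonconstructively. We also give an explicit procedure that refits the candidates once.

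**JEL Classification:** C13, C25, C52

**Keywords:** Asymptotic optimality; Exponential family; Identifiability; Model averaging; Poisson regression

## 1 Introduction

A model averaging method is called asymptotically optimal when its loss is asymptotically that of the infeasible best weights (Hansen, 2007). This standard is hard to meet because the candidates and the weights are computed from the same responses. In linear models, Mallows' criterion corrects for the double use of the data. For generalized linear models (GLMs), Zhang et al. (2016) and Ando and Li (2017) used approximate corrections.

Zou et al. (2022) used the Stein–Chen identity to obtain an exactly unbiased Kullback–Leibler (KL) criterion for Poisson regression. They proved its optimality for $S$ maximum likelihood fits with at most $p$ covariates. When the loss per observation is bounded, their conditions require $Sp^2=o(n)$. Their work raises two questions. Is optimal averaging possible for estimators of any dimension and any form? And is the Poisson family special, or only convenient?

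This paper answers both questions for independent responses from a known natural exponential family, with true and fitted natural parameters in a compact interval. First, we prove that arbitrary estimators can be averaged optimally exactly when
$$\sum_{y\in\text{support}}\frac1{1+|y|}=\infty .$$
Optimality here means an oracle inequality with leading constant $1+\varepsilon$ and a remainder of order $n^{5/6}(\log S)^{1/3}$. It needs no unbiased criterion, infinite divisibility or stability. The remainder is $o(n)$ when $\log S=o(\sqrt n)$, and we show that no family allows more candidates.

Second, we show that the Poisson family is special when the leading constant is exactly one. Consider count families whose probabilities decay like a power of $1/y!$ greater than $1/2$. With two candidates, the worst-case excess loss is $O(n^{3/4}\log n)$ for the Poisson family and $n^{1-\Theta(1/\log\log n)}$ for every other such family, including the zero-truncated Poisson. For binomial responses it is of order $n$. These lower bounds already hold when a constant is averaged with a constrained maximum likelihood fit of a correct model whose dimension is proportional to $n$.

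Earlier oracle inequalities restrict the candidates. Rigollet (2012) treated general exponential families with nonrandom candidates. For Gaussian noise, Leung and Barron (2006), Bellec (2018) and Peng (2026) treated projection or affine estimators, and Bellec and Zhang (2021) treated Lipschitz estimators. Work on general estimators has relied on the structure of particular families. Examples are the risk identities of Hudson (1978) and Deledalle (2017), and the thinning methods of Oliveira et al. (2022) and Neufeld et al. (2024), which assess estimators fitted to thinned data. We know of no earlier characterization of the families in which averaging is possible.

Our proofs borrow several ideas. The role of identifiable mixtures is classical in empirical Bayes theory (Teicher, 1961; Robbins, 1964), and Jiang and Zhang (2009) bounded empirical Bayes regret by a Hellinger distance. That theory concerns rules applied to one observation at a time. The new step is to transfer such bounds to arbitrary functions of the whole sample. The transfer combines the pinning argument of Montanari (2008) and Raghavendra and Tan (2012) with an information inequality modeled on the $\sqrt n$ bound for the total influence of a monotone Boolean function (O'Donnell, 2014). The lower bounds use moment matching as in Lepski et al. (1999) and the coding converse of Verdú and Han (1994).

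Section 2 describes the model. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model setup and estimation

### 2.1 Averaging estimates in generalized linear models

Let $\nu$ be a nondegenerate probability measure on $\mathbb R$, and put
$$b(\theta)=\log\int e^{\theta y}\nu(dy),\qquad g_\theta(y)=e^{\theta y-b(\theta)},\qquad \mu(\theta)=b'(\theta).$$
Let $P_\theta$ be the law with density $g_\theta$ with respect to $\nu$. We observe $\mathbf y=(y_1,\dots,y_n)$, where the $y_i\sim P_{\theta_i}$ are independent and $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is unknown. Write $\mu_i=\mu(\theta_i)$.

A candidate is a known measurable map $\mathbf y\mapsto\widehat{\boldsymbol\theta}_s(\mathbf y)\in\mathbb R^n$, for $s=1,\dots,S$. For a GLM with canonical link, $\widehat\theta_{s,i}=\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}_s$. Covariates are fixed and enter only through the candidates, so their number is unrestricted and every model may be misspecified.

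For $\mathbf w$ in the unit simplex $\mathcal W\subset\mathbb R^S$, let $\widehat{\boldsymbol\theta}(\mathbf w)=\sum_sw_s\widehat{\boldsymbol\theta}_s$. Its loss is
$$\mathrm{KL}(\mathbf w)=\sum_{i=1}^n\Big[b\{\widehat\theta_i(\mathbf w)\}-b(\theta_i)-\mu_i\{\widehat\theta_i(\mathbf w)-\theta_i\}\Big].$$
For Poisson responses these are the estimator and the loss of Zou et al. (2022).

### 2.2 Weight choice

Up to a term free of $\mathbf w$, the loss equals
$$\mathcal C_{\mathbf m}(\mathbf w)=\sum_{i=1}^n\Big[b\{\widehat\theta_i(\mathbf w)\}-m_i\widehat\theta_i(\mathbf w)\Big]\tag{1}$$
with $\mathbf m=\boldsymbol\mu$. A feasible criterion needs a substitute for $\boldsymbol\mu$, and the choice $\mathbf m=\mathbf y$ rewards overfitting.

A weight rule is any measurable map $\widehat{\mathbf w}:\mathbb R^n\to\mathcal W$. It may depend on the candidate maps, as a criterion based on refitting does. The benchmark is
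$$\xi_n(\boldsymbol\theta)=E_{\boldsymbol\theta}\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w),$$
in which the weights are chosen with knowledge of both $\boldsymbol\theta$ and $\mathbf y$. The minimax regret is
$$R(n,S)=\sup_{\widehat{\boldsymbol\theta}_1,\dots,\widehat{\boldsymbol\theta}_S}\ \inf_{\widehat{\mathbf w}}\ \sup_{\boldsymbol\theta}\ \big\{E_{\boldsymbol\theta}\mathrm{KL}(\widehat{\mathbf w})-\xi_n(\boldsymbol\theta)\big\},$$
where both suprema are subject to Condition 1 below. Throughout, $n,S\ge2$.

## 3 Asymptotic properties

### 3.1 Asymptotic optimality

**Condition 1** *The interval $\Theta=[\theta_-,\theta_+]$, with $\theta_-<\theta_+$, lies in the interior of $\{\theta:b(\theta)<\infty\}$. The vector $\boldsymbol\theta$ and all values of the candidates lie in $\Theta^n$.*

Any estimator can be made to satisfy this condition by clipping its linear predictor. Under it, $b''$ is bounded away from zero and infinity on $\Theta$. Hence $\mathrm{KL}(\mathbf w)$ is of the order of $\|\widehat{\boldsymbol\theta}(\mathbf w)-\boldsymbol\theta\|^2$, and $R(n,S)\le Cn$. We write $\mu_\pm=\mu(\theta_\pm)$. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and $\Theta$ unless stated otherwise.

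**Condition 2** $\sum_{y\in\operatorname{supp}\nu}(1+|y|)^{-1}=\infty$.

Condition 2 holds for the Gaussian, gamma, inverse Gaussian, Poisson and negative binomial families. It holds for every count family that charges all large integers, and it fails for every family with finite support. Define
$$r(n,S)=\min\big\{n^{5/6}(\log S)^{1/3},\ n^{3/4}(S\log n)^{1/2}\big\}.$$

**Theorem 1** *Under Condition 1, the following statements are equivalent.*

*(i) Condition 2 holds.*

*(ii) For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, $\nu$ and $\Theta$, such that for all $n$, $S$ and all candidates some weight rule satisfies*
$$E_{\boldsymbol\theta}\mathrm{KL}(\widehat{\mathbf w})\le(1+\varepsilon)\,\xi_n(\boldsymbol\theta)+C_\varepsilon\, r(n,S)\qquad\text{for all }\boldsymbol\theta\in\Theta^n.\tag{2}$$

*(iii) $R(n,2)=o(n)$.*

*If Condition 2 fails, then $R(n,2)\ge cn$ for all large $n$.*

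**Proof.** See Appendix A.2.

**Corollary 1** *Assume Conditions 1 and 2, and let $a_n/r(n,S_n)\to\infty$. For any sequence of sets of $S_n$ candidates there are weight rules such that*
$$\frac{E_{\boldsymbol\theta}\mathrm{KL}(\widehat{\mathbf w})}{E_{\boldsymbol\theta}\inf_{\mathbf w}\mathrm{KL}(\mathbf w)}\to1\tag{3}$$
*uniformly over $\{\boldsymbol\theta:\xi_n(\boldsymbol\theta)\ge a_n\}$. Along any sequence in these sets with $\xi_n(\boldsymbol\theta)/\inf_{\mathbf w}\mathrm{KL}(\mathbf w)=O_P(1)$, we also have $\mathrm{KL}(\widehat{\mathbf w})/\inf_{\mathbf w}\mathrm{KL}(\mathbf w)\to1$ in probability. If Condition 2 fails, then (3) is unattainable for some pairs of candidates, even with $a_n=cn$.*

**Proof.** See Appendix A.2.

Condition 5 of Zou et al. (2022) asks that the optimal loss, evaluated at the quasi-true parameters, dominate $p\sqrt{Sn}$. That threshold is lower than ours when $p$ is small, but it exceeds the largest possible loss once $p$ is of larger order than $\sqrt n$. The threshold $r(n,S)$ does not involve $p$.

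### 3.2 The number of candidate models

**Theorem 2** *Under Condition 1, $R(n,S_n)=o(n)$ if and only if Condition 2 holds and $\log S_n=o(\sqrt n)$.*

**Proof.** See Appendix A.3.

The limit on the number of candidates is therefore the same in every family that satisfies Condition 2.

### 3.3 The special role of the Poisson family

Theorem 1 does not distinguish among the families that satisfy Condition 2. They separate when the factor $1+\varepsilon$ is removed. For count families write $\nu_y=\nu(\{y\})$.

**Condition 3** *The support of $\nu$ is $\{0,1,2,\dots\}$, and*
$$\frac12<\liminf_{y\to\infty}\frac{-\log\nu_y}{y\log y}\le\limsup_{y\to\infty}\frac{-\log\nu_y}{y\log y}<\infty .$$

Condition 3 covers the Poisson family and the Conway–Maxwell–Poisson families $\nu_y\propto(y!)^{-\gamma}$ with $\gamma>1/2$. It also covers the zero-truncated Poisson family used in hurdle models, because shifting the response by one does not change the problem.

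**Theorem 3** *Assume Condition 1.*

*(a) If $\nu$ is infinitely divisible and supported in $[0,\infty)$, then $R(n,S)\le C(\log n)^{1/2}\,r(n,S)$. This includes the Poisson, negative binomial and gamma families.*

*(b) If Condition 3 holds and $\nu$ is not a Poisson law, then for all large $n$ and all $S$ with $\log S\le n^{1/4}$,*
$$n^{1-C/\log\log n}\le R(n,S)\le n^{1-c/\log\log n}.$$

*(c) If the support of $\nu$ is $\{0,1,\dots,\ell\}$, then $R(n,S)\ge cn$ for all large $n$.*

*Fix any integer $T>1/(\mu_+-\mu_-)$. The lower bounds in (b) and (c) hold, with constants depending on $T$, for the following two candidates. One is a constant. The other is the maximum likelihood fit of a correctly specified one-way layout with groups of size $T$, with the group effects constrained to a fixed subinterval of $\Theta$.*

**Proof.** See Appendix A.4.

The distinction comes from the complex zeros of the generating function $\sum_y\nu_yz^y$. A single zero forces the lower bound in (b), and under Condition 3 only the Poisson generating function has none. Since $T$ can be large, the lower bounds apply when the number of coefficients is an arbitrarily small fixed fraction of $n$.

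### 3.4 An explicit procedure

The weights in Theorems 1–3 come from a minimax theorem, and we have no efficient way to compute them. An explicit procedure is available if the candidates may be fitted to slightly altered data. Let $q$ be the probability density, with respect to $\nu$, that is proportional to $\min_{\theta\in\Theta}g_\theta$. Given $\eta>0$, choose a bounded function $h$ such that
$$\sup_{\theta\in\Theta}\int\Big|\,q(x)\int h(x,y)P_\theta(dy)-\mu(\theta)g_\theta(x)\Big|\,\nu(dx)\le\eta .\tag{4}$$

Mark each observation independently with probability $\pi=n^{-2/3}(\log S)^{1/3}$. Form $\widetilde{\mathbf y}$ by replacing each marked response with an independent draw from $q$. Set $m_i=h(\widetilde y_i,y_i)/\pi$ if $i$ is marked and $m_i=0$ otherwise. Fit all candidates to $\widetilde{\mathbf y}$, and average these fits with weights $\widetilde{\mathbf w}$ that minimize the convex criterion (1). Let $\widetilde{\mathrm{KL}}$ denote the loss for these fits.

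**Theorem 4** *Under Conditions 1 and 2, a bounded $h$ satisfying (4) exists for every $\eta>0$. If $\log S\le\sqrt n$, then for all candidates and all $\boldsymbol\theta\in\Theta^n$,*
$$E_{\boldsymbol\theta}\widetilde{\mathrm{KL}}(\widetilde{\mathbf w})\le\xi_n(\boldsymbol\theta)+C\eta n+C(1+\|h\|_\infty)\,n^{5/6}(\log S)^{1/3}.$$

**Proof.** See Appendix A.5.

The benchmark $\xi_n$ still refers to the candidates fitted to the unaltered data. The reason is that $o(\sqrt n)$ randomly placed changes are statistically undetectable, a phenomenon also used by Axelrod et al. (2020). For Poisson responses one can take $h(x,y)=y\,1\{y=x+1\}/\{q(x)\nu_x\}$ for $x$ up to a cutoff. This is the Stein–Chen correction applied to the marked observations.

## 4 Conclusion

For bounded natural parameters and in-sample KL loss, whether arbitrary estimators can be averaged optimally depends only on the support of the response and the number of candidates. An unbiased criterion is not needed for asymptotic optimality. The identity behind it still matters for the regret, where it separates the Poisson family from all others satisfying Condition 3.

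Three questions remain open. We do not know the smallest possible remainder in (2). We do not know whether weights for the unaltered fits can be computed efficiently. Finally, our results take the family as known and do not cover unknown overdispersion.

## Appendix

Section A.1 contains six lemmas. Sections A.2–A.5 prove the theorems.

For probability measures $G,G'$ on $\Theta$, define
$$f_G(y)=\int g_\theta(y)\,dG,\qquad m_G(y)=\frac{\int\mu(\theta)g_\theta(y)\,dG}{f_G(y)},\qquad v(G)=\iint\{\mu(\theta)-m_G(y)\}^2g_\theta(y)\,d\nu\,dG,$$
$$H^2(G,G')=\int\big(\sqrt{f_G}-\sqrt{f_{G'}}\big)^2d\nu,\qquad d(G,G')=\int(m_G-m_{G'})^2f_G\,d\nu .$$
The first three are the marginal density, the posterior mean and the Bayes risk for a single observation. We write $\mathrm{Ent}$ for Shannon entropy, $I$ for mutual information, and $\mathbf y_{-i}$ for $\mathbf y$ without $y_i$. The density $q$ of Section 3.4 is positive and continuous, and $q\le Cg_\theta$ for all $\theta\in\Theta$.

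### A.1 Lemmas

In Lemmas 1 and 2, $\boldsymbol\theta$ is drawn from an arbitrary finitely supported prior on $\Theta^n$. Its coordinates may be dependent.

**Lemma 1** *Let $V$ take at most $K$ values and be conditionally independent of $\mathbf y$ given $\boldsymbol\theta$. Then*
$$\sum_{i=1}^nI(V;y_i\mid\mathbf y_{-i})\le C\sqrt n\,\log K .$$

**Proof of Lemma 1.** The case $K=1$ is trivial, so let $K\ge2$. Put $\psi(\mathbf y,v)=-\log\Pr(V=v\mid\mathbf y)$. Let $\mathbf y^{(i)}$ be $\mathbf y$ with $y_i$ replaced by an independent draw from $q$. Cross-entropy is at least entropy, so
$$E\psi(\mathbf y^{(i)},V)\ge\mathrm{Ent}(V\mid\mathbf y^{(i)})=\mathrm{Ent}(V\mid\mathbf y_{-i}),$$
whereas $E\psi(\mathbf y,V)=\mathrm{Ent}(V\mid\mathbf y)$. A change of measure, conditionally on $(\boldsymbol\theta,V)$, gives
$$E\psi(\mathbf y^{(i)},V)=E\{\psi(\mathbf y,V)\,q(y_i)/g_{\theta_i}(y_i)\}.$$
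Therefore
$$\sum_iI(V;y_i\mid\mathbf y_{-i})\le E\{\psi(\mathbf y,V)Z\},\qquad Z=\sum_i\Big\{\frac{q(y_i)}{g_{\theta_i}(y_i)}-1\Big\}.$$
Given $\boldsymbol\theta$, the summands of $Z$ are independent, centered and bounded, so $EZ^2\le Cn$. Also $\Pr\{\psi(\mathbf y,V)>t\}\le Ke^{-t}$, which gives $(E\psi^2)^{1/2}\le\log K+\sqrt2$. The Cauchy–Schwarz inequality completes the proof. □

Next let $J_1,J_2,\dots$ be independent uniform indices in $\{1,\dots,n\}$, independent of $(\boldsymbol\theta,\mathbf y)$. Given all of these, let $B_1,B_2,\dots$ be independent Bernoulli variables with means $(\mu_{J_t}-\mu_-)/(\mu_+-\mu_-)$. Put $V_j=(J_t,B_t)_{t\le j}$. These variables are used only in the analysis.

**Lemma 2** *Let $U$ be a function of $(\boldsymbol\theta,\mathbf y)$ with at most $K$ values. For every integer $k\ge1$ there is $j\in\{0,\dots,k-1\}$ such that*
$$E\big\|E(\boldsymbol\mu\mid\mathbf y,V_j,U)-E(\boldsymbol\mu\mid\mathbf y,V_j)\big\|^2\le\frac{Cn\log K}{k}.$$

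**Proof of Lemma 2.** By the chain rule,
$$\sum_{j=0}^{k-1}I(U;B_{j+1}\mid\mathbf y,V_j,J_{j+1})=I(U;V_k\mid\mathbf y)\le\log K .$$
Some term is therefore at most $(\log K)/k$. By Pinsker's inequality for Bernoulli laws, that term is at least $2\{n(\mu_+-\mu_-)^2\}^{-1}$ times the expectation in the statement. □

The next lemma transfers an inequality for one observation to arbitrary candidates.

**Lemma 3** *Suppose that $\alpha\ge0$, $0\le\varepsilon\le1/4$ and $\Gamma\ge1$ satisfy*
$$d(G,G')\le\alpha+\varepsilon\{v(G)+v(G')\}+\Gamma H^2(G,G')\qquad\text{for all }G,G'.\tag{A.1}$$
*Then for any candidates there is a weight rule such that, for all $\boldsymbol\theta\in\Theta^n$,*
$$E_{\boldsymbol\theta}\mathrm{KL}(\widehat{\mathbf w})\le(1+C\varepsilon)\,\xi_n(\boldsymbol\theta)+Cn\alpha+C\Gamma^{1/2}r(n,S).\tag{A.2}$$

**Proof of Lemma 3.** *Step 1: reduction to a prior.* Weight rules form a convex and weakly compact subset of $L^2(\nu^n;\mathbb R^S)$. For each $\boldsymbol\theta$, the map $\widehat{\mathbf w}\mapsto E_{\boldsymbol\theta}\mathrm{KL}(\widehat{\mathbf w})$ is convex. It is norm continuous by bounded convergence, hence weakly lower semicontinuous.

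By Fan (1953), minimum and supremum can be exchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument and concave in its second. It therefore suffices to find, for each finitely supported prior, a rule that satisfies (A.2) on average over the prior. Fix such a prior and put $\xi=E\xi_n(\boldsymbol\theta)$.

*Step 2: discretizing the oracle.* For an integer $M\ge1$, let $\mathcal W_M$ consist of the weights whose entries are multiples of $1/M$. Its cardinality $K$ is at most $\min\{S^M,(M+1)^S\}$.

We use Maurey's sampling argument. Given $\mathbf w$, let $\mathbf w'$ be the empirical distribution of $M$ independent draws from $\mathbf w$. Then $\widehat{\boldsymbol\theta}(\mathbf w')$ has mean $\widehat{\boldsymbol\theta}(\mathbf w)$ and total variance at most $Cn/M$. Since $b''$ is bounded, the mean of $\mathrm{KL}(\mathbf w')$ is at most $\mathrm{KL}(\mathbf w)+Cn/M$. Hence a minimizer $U=U(\boldsymbol\theta,\mathbf y)$ of $\mathrm{KL}$ over $\mathcal W_M$ satisfies
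$$E\,\mathrm{KL}(U)\le\xi+Cn/M.\tag{A.3}$$

*Step 3: the Bayes weights.* Let $\mathbf m=E(\boldsymbol\mu\mid\mathbf y)$, and let $\widehat{\mathbf w}$ be the minimizer of $\mathcal C_{\mathbf m}$ of least norm. Put $\boldsymbol\delta=\widehat{\boldsymbol\theta}(U)-\widehat{\boldsymbol\theta}(\widehat{\mathbf w})$. Strong convexity of $b$ gives $\mathcal C_{\mathbf m}(U)-\mathcal C_{\mathbf m}(\widehat{\mathbf w})\ge c\|\boldsymbol\delta\|^2$. Thus
$$\mathrm{KL}(\widehat{\mathbf w})-\mathrm{KL}(U)\le(\boldsymbol\mu-\mathbf m)^{\mathrm T}\boldsymbol\delta-c\|\boldsymbol\delta\|^2 .$$
For an integer $k$ chosen below, take $V=V_j$ from Lemma 2. The vector $\boldsymbol\delta$ is a function of $(\mathbf y,U)$. Conditioning on $(\mathbf y,V,U)$ and maximizing over $\boldsymbol\delta$ gives
$$E\,\mathrm{KL}(\widehat{\mathbf w})-E\,\mathrm{KL}(U)\le C\mathcal D,\qquad\mathcal D=E\|E(\boldsymbol\mu\mid\mathbf y,V,U)-\mathbf m\|^2.\tag{A.4}$$

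*Step 4: bounding $\mathcal D$.* By orthogonality and Lemma 2,
$$\mathcal D\le Cn(\log K)/k+E\|E(\boldsymbol\mu\mid\mathbf y,V)-\mathbf m\|^2.$$
Let $G_i$ and $G_i'$ be the conditional laws of $\theta_i$ given $(\mathbf y_{-i},V)$ and given $\mathbf y_{-i}$. Given $(\mathbf y_{-i},V)$, the response $y_i$ has density $f_{G_i}$. Also $E(\mu_i\mid\mathbf y,V)=m_{G_i}(y_i)$ and $m_i=m_{G_i'}(y_i)$. Therefore
$$E\|E(\boldsymbol\mu\mid\mathbf y,V)-\mathbf m\|^2=\sum_iE\,d(G_i,G_i').$$

We bound this sum by (A.1). Squared Hellinger distance is at most KL divergence. Lemma 1, applied to $(B_1,\dots,B_j)$ conditionally on the indices, then gives
$$\sum_iEH^2(G_i,G_i')\le\sum_iI(V;y_i\mid\mathbf y_{-i})\le C\sqrt n\,(k-1).$$
Both $\sum_iEv(G_i)$ and $\sum_iEv(G_i')$ are at most
$$E\|\boldsymbol\mu-\mathbf m\|^2=E\|\boldsymbol\mu-E(\boldsymbol\mu\mid\mathbf y,V,U)\|^2+\mathcal D\le C\,E\,\mathrm{KL}(U)+\mathcal D .$$
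The last inequality holds because the vector with entries $\mu\{\widehat\theta_i(U)\}$ is a function of $(\mathbf y,U)$ whose squared distance from $\boldsymbol\mu$ is at most $C\,\mathrm{KL}(U)$. Since $2\varepsilon\le1/2$, the term $2\varepsilon\mathcal D$ can be absorbed, and we obtain
$$\mathcal D\le C\big\{n\alpha+\varepsilon E\,\mathrm{KL}(U)+n(\log K)/k+\Gamma\sqrt n\,(k-1)\big\}.$$

*Step 5: tuning.* Take $k=\lceil n^{1/4}(\log K/\Gamma)^{1/2}\rceil$. With (A.3) and (A.4),
$$E\,\mathrm{KL}(\widehat{\mathbf w})\le(1+C\varepsilon)\xi+Cn\alpha+C\big\{n/M+n^{3/4}(\Gamma\log K)^{1/2}\big\}.$$
The choice $M=n$ gives the second term in the definition of $r(n,S)$. If $\log S\le\sqrt n$, the choice $M=\lceil(\sqrt n/\log S)^{1/3}\rceil$ gives the first. If $\log S>\sqrt n$, the first term exceeds $n$ and the corresponding bound is trivial. □

Let $\mathcal N$ be the space of finite signed measures $\sigma$ on $\Theta$ such that $\int g_\theta(y)\,d\sigma=0$ for all $y\in\operatorname{supp}\nu$. By continuity in $y$, it is enough that this hold $\nu$-almost everywhere.

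**Lemma 4** *Condition 2 holds if and only if $\mathcal N=\{0\}$. If it fails, there are probability measures $G,G'$ and a Borel set $A$ with $H(G,G')=0$ and $\int\mu(\theta)P_\theta(A)\,d(G-G')\ne0$.*

**Proof of Lemma 4.** If the support has a finite accumulation point, then Condition 2 holds. In that case $\mathcal N=\{0\}$, because the Laplace transform of $e^{-b}\sigma$ is entire.

Otherwise substitute $z=e^\theta$ and use the Müntz theorem for a compact interval in $(0,\infty)$ (Borwein and Erdélyi, 1995, Section 4.2). It states that, for distinct real $y_k$, the functions $z^{y_k}$ span a dense subspace of the continuous functions if and only if $\sum_{y_k\ne0}1/|y_k|=\infty$. By the Hahn–Banach theorem, density is equivalent to $\mathcal N=\{0\}$.

Now let $\mathcal N\ne\{0\}$, and suppose that $\mu\sigma\in\mathcal N$ for every $\sigma\in\mathcal N$. Fix a support point $y$. Then $\int\mu(\theta)^jg_\theta(y)\,d\sigma=0$ for all $j\ge0$ and all $\sigma\in\mathcal N$. Since $\mu$ is strictly increasing, the Weierstrass theorem forces $\sigma=0$, a contradiction.

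So some $\sigma\in\mathcal N$ has $\mu\sigma\notin\mathcal N$. Integration over $y$ shows that $\sigma(\Theta)=0$. Hence a multiple of $\sigma$ has the form $G-G'$, and the set $A$ exists because $\mu\sigma\notin\mathcal N$. □

**Lemma 5** *Under Condition 2, for every $\varepsilon>0$ there is a finite $\Gamma$ such that (A.1) holds with $\alpha=0$.*

**Proof of Lemma 5.** Let $\bar\mu_G$ and $s(G)$ be the mean and variance of $\mu(\theta)$ under $G$. Put $e(G)=\int(m_G-\bar\mu_G)^2f_G\,d\nu$, so that $s(G)=v(G)+e(G)$.

We first show that, for every $\eta>0$,
$$e(G)\le\eta\,v(G)\quad\text{whenever }s(G)\text{ is small enough.}\tag{A.5}$$
Define $\bar\theta$ by $\mu(\bar\theta)=\bar\mu_G$. For $|y|\le K$,
$$|m_G(y)-\bar\mu_G|=\frac{\big|\int\{\mu(\theta)-\bar\mu_G\}\{g_\theta(y)-g_{\bar\theta}(y)\}\,dG\big|}{f_G(y)}\le C_K\,s(G).$$
For $|y|>K$, use Jensen's inequality in the form $(m_G-\bar\mu_G)^2f_G\le\int\{\mu(\theta)-\bar\mu_G\}^2g_\theta\,dG$. Together these give
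$$e(G)\le C_K^2\,s(G)^2+s(G)\sup_{\theta\in\Theta} P_\theta(|y|>K).$$
Choosing $K$ large and then $s(G)$ small proves (A.5).

Suppose the lemma fails. Then there are $G_k,G_k'$ with
$$d(G_k,G_k')>\varepsilon\{v(G_k)+v(G_k')\}+kH^2(G_k,G_k').\tag{A.6}$$
Pass to a subsequence along which $G_k\to G$ and $G'_k\to G'$ weakly. The functions $d$, $H$, $v$ and $s$ are weakly continuous, by dominated convergence with the envelope $C(g_{\theta_-}+g_{\theta_+})$.

Since $d$ is bounded, (A.6) gives $H(G,G')=0$. So $G=G'$ by Lemma 4. Then $d(G_k,G_k')\to0$, and (A.6) gives $v(G)=0$. The densities $g_\theta$ are positive, so $G$ is a point mass. Thus $s(G_k)$ and $s(G_k')$ tend to zero.

For any two priors with marginal densities $f$ and $f'$, we have $f\le2f'+2(\sqrt f-\sqrt{f'})^2$. Their prior means of $\mu$ differ by $|\int y(f-f')\,d\nu|\le CH$. Hence
$$d(G_k,G_k')\le3e(G_k)+6e(G_k')+CH^2(G_k,G_k').$$
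By (A.5) with $\eta=\varepsilon/6$, this contradicts (A.6) for large $k$. □

For the last lemma, fix an interval $[a,a']\subset\Theta$, a Borel set $A$, and integers $T,N$ with $NT\le n$. Divide the first $NT$ observations into $N$ groups of size $T$. On a group, the first candidate equals $a$ if the group total lies in $A$ and equals $a'$ otherwise. The second candidate equals $a'$. On the remaining observations the parameter is fixed and the two candidates take a common fixed value. Let $P^T_\theta$ be the law of a group total.

**Lemma 6** *Let $G,G'$ be probability measures on $[a,a']$ such that the squared Hellinger distance between $\int P_\theta^T\,dG$ and $\int P_\theta^T\,dG'$ is at most $1/N$. Put $\Delta=|\int\mu(\theta)P_\theta^T(A)\,d(G-G')|$. For every weight rule there is a $\boldsymbol\theta$, constant on each group with values in $[a,a']$, such that*
$$E_{\boldsymbol\theta}\mathrm{KL}(\widehat{\mathbf w})-\xi_n(\boldsymbol\theta)\ge cN\Delta^2-C\sqrt N ,$$
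*where the constants may depend on $T$.*

**Proof of Lemma 6.** A weight vector amounts to a common fitted value $x\in[a,a']$ for the groups whose total is in $A$. Let $\vartheta_j$ and $t_j$ be the parameter and the total of group $j$. Up to a term free of $x$, the loss is
$$T\sum_{j\le N}1\{t_j\in A\}\{b(x)-\mu(\vartheta_j)x\}.$$
Draw the $\vartheta_j$ independently from $G$. The expectation of this sum is $NT\Lambda_G(x)$, where
$$\Lambda_G(x)=\beta_Gb(x)-\kappa_Gx,\qquad\beta_G=\int P^T_\theta(A)\,dG,\qquad\kappa_G=\int\mu(\theta)P_\theta^T(A)\,dG .$$
The expected supremum over $x$ of the deviation from $NT\Lambda_G(x)$ is at most $C\sqrt N$.

The derivative $\beta_G\mu(x)-\kappa_G$ vanishes somewhere in $[a,a']$ and is Lipschitz. Hence
$$\Lambda_G(x)-\min\Lambda_G\ge c\{\beta_G\mu(x)-\kappa_G\}^2 .$$
The same holds for $G'$. We have $|\kappa_G-\kappa_{G'}|=\Delta$ and $|\beta_G-\beta_{G'}|\le N^{-1/2}$. So for every $x$ the two excesses sum to at least $c\Delta^2-C/N$.

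The totals are sufficient. The minimum of the two marginal densities of $\mathbf y$ therefore has integral at least $\frac12\{1-1/(2N)\}^{2N}\ge\frac18$. The regret averaged over the two priors is thus at least $cN\Delta^2-C\sqrt N$. □

### A.2 Proof of Theorem 1 and Corollary 1

Lemmas 3 and 5 show that (i) implies (ii). Since $\xi_n\le Cn$, statement (ii) gives $R(n,2)\le C\varepsilon n+C_\varepsilon n^{5/6}$ for every $\varepsilon$, which implies (iii).

If (i) fails, apply Lemma 6 with $T=1$, $N=n$, $[a,a']=\Theta$, and $G,G',A$ from Lemma 4. Here $\Delta>0$ does not depend on $n$. Hence $R(n,2)\ge cn$ for large $n$, and (iii) fails.

For the corollary, use (2) with $\varepsilon_n\to0$ so slowly that $C_{\varepsilon_n}r(n,S_n)/a_n\to0$. This proves (3). Convergence in probability follows from Markov's inequality, because $\mathrm{KL}(\widehat{\mathbf w})-\inf_{\mathbf w}\mathrm{KL}(\mathbf w)\ge0$.

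For the converse, repeat the preceding construction with $N=\lfloor n/2\rfloor$. On the remaining observations let the parameter be $\theta_+$ and both candidates be $\theta_-$. Then $cn\le\xi_n(\boldsymbol\theta)\le Cn$, while the regret is at least a constant times $n$. □

### A.3 Proof of Theorem 2

Sufficiency follows from (2), because $r(n,S_n)=o(n)$. Condition 2 is necessary by Theorem 1, since $R(n,S)\ge R(n,2)$. It remains to show that, for every $\lambda>0$, we have $R(n,S)\ge c_\lambda n$ when $\log S\ge\lambda\sqrt n$ and $n$ is large.

Let $\bar g=(g_{\theta_-}+g_{\theta_+})/2$. For $\mathbf x\in\{\theta_-,\theta_+\}^n$ put
$$\iota(\mathbf x,\mathbf y)=\sum_i\log\{g_{x_i}(y_i)/\bar g(y_i)\}.$$
If $x_i$ is uniform and $y_i\sim P_{x_i}$, each summand has a mean $\bar I\in(0,\log2)$ and a finite positive variance.

Draw $N=\lceil e^{n\bar I}\rceil$ independent uniform vectors $\mathbf x^1,\dots,\mathbf x^N$, and let $\boldsymbol\theta=\mathbf x^J$ with $J$ uniform. Given $\mathbf y$, list the vectors with $\iota(\mathbf x^j,\mathbf y)\ge n\bar I-\lambda\sqrt n/2$. The candidates are the first $S$ entries of this list, padded with a constant vector. Consider three events.

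1. $-\lambda\sqrt n/2\le\iota(\mathbf x^J,\mathbf y)-n\bar I\le-\lambda\sqrt n/4$. By the central limit theorem, its probability tends to some $2\tau>0$.
2. The list has at most $S$ entries. For $j\ne J$ we have $Ee^{\iota(\mathbf x^j,\mathbf y)}=1$, so the expected number of such $j$ on the list is at most $e^{\lambda\sqrt n/2}$. This event therefore has probability tending to one.
3. The vector $\mathbf x^J$ differs from every other $\mathbf x^j$ in at least $\delta n$ coordinates. Since $\bar I<\log2$, a union bound shows that this has probability tending to one for some $\delta>0$.

For large $n$, fix vectors $\mathbf x^1,\dots,\mathbf x^N$ for which the three events hold together with probability at least $\tau$. On their intersection $\boldsymbol\theta$ is one of the candidates, so $\inf_{\mathbf w}\mathrm{KL}(\mathbf w)=0$.

Given a weight rule, let $\widehat J$ index a vector $\mathbf x^j$ nearest to $\widehat{\boldsymbol\theta}(\widehat{\mathbf w})$. Then
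$$\Pr(\widehat J=J,\ \text{event 1})\le\frac1N\sum_j\int1\{\widehat J=j\}\,e^{n\bar I-\lambda\sqrt n/4}\prod_i\bar g(y_i)\,d\nu^n\le e^{-\lambda\sqrt n/4}.$$
If $\widehat J\ne J$ and event 3 holds, then $\|\widehat{\boldsymbol\theta}(\widehat{\mathbf w})-\mathbf x^J\|\ge\|\mathbf x^{\widehat J}-\mathbf x^J\|/2$, so $\mathrm{KL}(\widehat{\mathbf w})\ge c\delta n$. The realized regret is always nonnegative. Its expectation is therefore at least $c\delta n(\tau-e^{-\lambda\sqrt n/4})$. □

### A.4 Proof of Theorem 3

Write $f,f',m,m'$ for $f_G,f_{G'},m_G,m_{G'}$, and let $u(y)=\int\mu(\theta)g_\theta(y)\,d(G-G')$. We have
$$(m-m')(f+f')=2u-(m+m')(f-f').$$
Also $|u|\le C(f+f')$ and $\int(f-f')^2/(f+f')\,d\nu\le2H^2$. It follows that
$$d(G,G')\le C\int\frac{u^2}{f+f'}\,d\nu+CH^2\le C\int|u|\,d\nu+CH^2.\tag{A.7}$$

**Part (a).** By the Lévy–Khintchine formula, $\mu(\theta)=\int e^{\theta x}\rho(dx)$ for a positive measure $\rho$ on $[0,\infty)$. Comparison of Laplace transforms gives $(\rho*\nu)(dy)=y\,\nu(dy)$. Moreover $\mu(\theta)g_\theta(y)=\int g_\theta(y+x)\rho(dx)$, which for the Poisson family is the Stein–Chen identity. Hence
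$$u(y)=\int(f-f')(y+x)\,\rho(dx),\qquad\int(f+f')(y+x)\,\rho(dx)\le\mu_+(f+f')(y).$$
By the Cauchy–Schwarz inequality with respect to $\rho$, for any $D\ge1$,
$$\int\frac{u^2}{f+f'}\,d\nu\le\mu_+\int y\,\frac{(f-f')^2}{f+f'}\,d\nu\le CDH^2+Ce^{-cD}.$$
The last step splits the integral at $y=D$ and uses the uniform exponential tails given by Condition 1. With $D$ a large multiple of $\log n$, (A.1) holds with $\alpha=C/n$, $\varepsilon=0$ and $\Gamma=C\log n$. Lemma 3 gives (a).

**Upper bound in (b).** Let $L(z)=\sum_y\nu_yz^y$ and $z=e^\theta$. Then $g_\theta(y)=z^y/L(z)$ and $\mu=zL'(z)/L(z)$. Regard $\sigma=(G-G')/L$ as a measure in the variable $z$. Since $\int|f-f'|\,d\nu\le2H$, we have $|\int z^y\,d\sigma|\le2H/\nu_y$.

The function $\mu$ is analytic near $[e^{\theta_-},e^{\theta_+}]$. So for each $D\ge2$ some polynomial of degree at most $D$ approximates it there to within $Ce^{-cD}$. As this polynomial is bounded on the interval, its coefficients have absolute sum at most $C^D$.

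In $\int|u|\,d\nu=\sum_y\nu_y|\int\mu z^y\,d\sigma|$, the terms with $y>D$ contribute at most $Ce^{-cD}$. In the other terms, replace $\mu$ by the polynomial. By Condition 3,
$$\int|u|\,d\nu\le Ce^{-cD}+\frac{C^DH}{\min_{y\le2D}\nu_y}\le Ce^{-cD}+He^{CD\log D}.$$
By (A.7) and the inequality $2xy\le x^2+y^2$, (A.1) holds with $\alpha=Ce^{-cD}$, $\varepsilon=0$ and $\Gamma=e^{CD\log D}$.

If $\log S\le n^{1/4}$, then $r(n,S)\le n^{11/12}$. Take $D=\lfloor c'\log n/\log\log n\rfloor$, with $c'$ so small that $\Gamma^{1/2}\le n^{1/24}$. Lemma 3 gives $R(n,S)\le Cne^{-cD}+Cn^{23/24}$, as required.

**Lower bounds in (b) and (c).** We proceed in four steps. Constants may depend on $T$.

*Step 1: a zero.* In case (c), $L$ is a nonconstant polynomial and has a complex zero $z_0$. In case (b), $L$ is entire of order $\limsup y\log y/(-\log\nu_y)<2$. If it had no zero, Hadamard's factorization theorem would give $L(z)=e^{\lambda(z-1)}$, and $\nu$ would be Poisson. So $L$ again has a zero $z_0$. In both cases $z_0\notin[0,\infty)$.

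*Step 2: the candidates.* Write $L(z)^T=\sum_y\nu^{(T)}_yz^y$ and $Q_k(z)=\sum_{y\le k}\nu_y^{(T)}z^y$. The interval $(T\mu_-,T\mu_+)$ contains an integer $k_0\ge1$, and $\nu^{(T)}_{k_0}>0$. Hence $Q_k(z_0)\ne0$ for $k=k_0-1$ or $k=k_0$. Fix such a $k$, and choose $a<a'$ in $\Theta$ with
$$k<T\mu(a)<T\mu(a')<k+1 .$$
With $A=\{0,\dots,k\}$, the first candidate of Lemma 6 is exactly the groupwise maximum likelihood estimator constrained to $[a,a']$. Moreover
$$\mu(\theta)P_\theta^T(A)=\phi(z)/L(z)^T,\qquad\phi(z)=zL'(z)Q_k(z)/L(z).$$
All poles of $\phi$ are simple, and $z_0$ is one of them.

*Step 3: polynomial approximation.* Let $\mathcal I=[e^a,e^{a'}]$. For $D\ge1$, let $P$ be a best uniform approximation to $\phi$ on $\mathcal I$ by a polynomial of degree at most $D$, and let $\mathcal E_D$ be its error. We claim that $\mathcal E_D\ge e^{-CD}$.

Take an open disc that contains $\mathcal I$ and $z_0$ and has no pole of $\phi$ on its boundary. Let $W$ be the monic polynomial with simple zeros at the poles in the disc. Then $F=W(\phi-P)$ is holomorphic on the closed disc, and $F(z_0)$ is a nonzero number that does not depend on $D$.

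On $\mathcal I$ we have $|F|\le C\mathcal E_D$. On the disc we have $|F|\le C^D$, because $P$ is bounded on $\mathcal I$. The two-constants theorem (Ransford, 1995) gives
$$|F(z_0)|\le(C\mathcal E_D)^{\omega}\,C^{D(1-\omega)},$$
where $\omega\in(0,1)$ is the harmonic measure of $\mathcal I$ at $z_0$ in the slit disc. This proves the claim.

*Step 4: the priors.* By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $\mathcal I$ of total variation one that annihilates the polynomials of degree at most $D$ and has $\int\phi\,d\sigma=\mathcal E_D$. Put
$$\widetilde\sigma=L^T\sigma,\qquad\eta_D=\sum_{y>D}\nu_y^{(T)}e^{a'y},\qquad M=L(e^{a'})^T .$$
The signed measure $\int P_\theta^T\,d\widetilde\sigma$ vanishes on $\{0,\dots,D\}$ and has total variation at most $\eta_D$. In particular $|\widetilde\sigma(\mathcal I)|\le\eta_D$.

The measure $\{\widetilde\sigma-\widetilde\sigma(\mathcal I)\delta_{e^a}\}/M$ has mass zero and total variation at most two. It can therefore be written as a difference $G-G'$ of probability measures. For this pair, the squared Hellinger distance in Lemma 6 is at most $C\eta_D$, and $\Delta\ge c\,\mathcal E_D-C\eta_D$.

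Apply Lemma 6 with $N=\lfloor n/T\rfloor$, setting the parameter and both candidates to $a'$ on the remaining observations. In case (c), take $D=\ell T$. Then $\eta_D=0$ and $\Delta$ is a positive constant, so the regret is at least $cn$.

In case (b), $L^T$ has order less than two, so $\eta_D\le D^{-D/2}$ for large $D$. Take $D=\lceil5\log n/\log\log n\rceil$. For large $n$ we then have $\eta_D\le n^{-2}$ and $\Delta\ge n^{-C/\log\log n}$, so the regret is at least $n^{1-C/\log\log n}$. The bounds extend to $S>2$ by repeating a candidate. □

### A.5 Proof of Theorem 4

By Lemma 4 and the Hahn–Banach theorem, the functions $\theta\mapsto\int h_0\,dP_\theta$ with $h_0$ bounded are dense in $C(\Theta)$. Choose $K$ so that $|\mu(\theta)|P_\theta(|y|>K)\le\eta/2$ on $\Theta$.

The functions $\theta\mapsto\mu(\theta)g_\theta(x)/q(x)$ with $|x|\le K$ form a compact subset of $C(\Theta)$. Finitely many $h_0$ therefore suffice to approximate each of them to within $\eta/2$. Let $h(x,\cdot)$ be the first suitable one when $|x|\le K$, and zero otherwise. Then $h$ is bounded and (4) holds.

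The $\widetilde y_i$ are independent with densities $\widetilde g_i=(1-\pi)g_{\theta_i}+\pi q$. Since $q\le Cg_{\theta_i}$, the KL divergence of the law of $\widetilde{\mathbf y}$ from that of $\mathbf y$ is at most $Cn\pi^2$. The loss is at most $Cn$, so Pinsker's inequality gives
$$E\inf_{\mathbf w}\widetilde{\mathrm{KL}}(\mathbf w)\le\xi_n(\boldsymbol\theta)+C\pi n^{3/2}.$$
By the definition of $\widetilde{\mathbf w}$,
$$\widetilde{\mathrm{KL}}(\widetilde{\mathbf w})-\inf_{\mathbf w}\widetilde{\mathrm{KL}}(\mathbf w)\le2\max_s\big|(\mathbf m-\boldsymbol\mu)^{\mathrm T}\widehat{\boldsymbol\theta}_s(\widetilde{\mathbf y})\big| .$$

Given $\widetilde{\mathbf y}$, the $m_i$ are independent. Observation $i$ is marked with conditional probability $\pi q(\widetilde y_i)/\widetilde g_i(\widetilde y_i)\le C\pi$, and in that case $y_i\sim P_{\theta_i}$. By (4),
$$E\big|E(m_i\mid\widetilde{\mathbf y})-\mu_i\big|=\int\Big|q(x)\int h(x,y)P_{\theta_i}(dy)-\mu_i\widetilde g_i(x)\Big|\,\nu(dx)\le\eta+C\pi .$$
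Also $|m_i|\le\|h\|_\infty/\pi$ and $\mathrm{Var}(m_i\mid\widetilde{\mathbf y})\le C\|h\|_\infty^2/\pi$. The fits $\widehat{\boldsymbol\theta}_s(\widetilde{\mathbf y})$ are conditionally nonrandom, so Bernstein's inequality and a union bound give
$$E\max_s\big|(\mathbf m-\boldsymbol\mu)^{\mathrm T}\widehat{\boldsymbol\theta}_s(\widetilde{\mathbf y})\big|\le Cn(\eta+\pi)+C\|h\|_\infty\Big\{\Big(\frac{n\log S}{\pi}\Big)^{1/2}+\frac{\log S}{\pi}\Big\}.$$
Substituting $\pi=n^{-2/3}(\log S)^{1/3}$ and using $\log S\le\sqrt n$ completes the proof. □
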